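# Sharp Limits On Peak-Constrained Compensation Of Weak Dynamic Perturbations In Phase-Amplitude Modulation-Demodulation Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discrete-time systems $\mathbf S$ formed by a zero-order-hold modulator, a continuous-time distortion $\mathbf I+\delta\mathbf G$ with $\mathbf G$ a finite Volterra series, and an ideal band-pass demodulator. We ask whether the ideal pre-compensator $\mathbf S^{-1}$ exists when its output must obey a fixed peak limit. Suppose that the constellation lies strictly inside this limit, and on no algebraic curve of degree at most $\deg\mathbf G$. Then, for small $\delta$, all data bursts can be corrected if and only if $\mathbf G$ satisfies a degeneracy condition at the band edges. Otherwise the failure is governed, as $\delta\to0$, by the minimal time $\theta$ of an explicit planar control problem. With idle symbols allowed, the shortest uncorrectable burst has length $e^{(\theta+o(1))/\delta}$, and the worst-case relative squared error of the best compensator is $e^{-(\theta+o(1))/\delta}$. For i.i.d. data both laws become doubly exponential, with the same $\theta$. For the cubic amplifier simulated by Tanovic et al., with a peak limit inside its weakly nonlinear range, there are uncorrectable bursts of arbitrarily small amplitude.

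## 1 Notation and Terminology

| Symbol | Meaning |
|---|---|
| $j$ | the imaginary unit |
| $\langle\xi,z\rangle$ | $\operatorname{Re}(\bar\xi z)$, the scalar product in $\mathbb C=\mathbb R^2$ |
| $[a:b]$ | the integers $n$ with $a\le n\le b$ |
| $\ell^p$ | $p$-summable sequences $\mathbb Z\to\mathbb C$, with norm $\Vert\cdot\Vert_p$ |
| $\operatorname{av}_I$ | the arithmetic mean over a finite set $I$ |
| $\nu$ | the sequence $\nu[n]=(-1)^n$ |
| $\mathcal H$ | the discrete Hilbert transform, $(\mathcal Hf)[n]=\sum_{l\ne n}f[l]/(n-l)$ |

Discrete-time (DT) signals are written $w[n]$, and continuous-time (CT) signals $x(t)$. The sampling interval is the unit of time. Juxtaposition means composition for systems and pointwise product for sequences.

A *constellation* is a nonempty compact set $A\subset\mathbb C$, and $\|A\|=\max_{a\in A}|a|$. A *burst* of length $N$ over $A$ is a DT signal with values in $A$ on $[1:N]$ which vanishes elsewhere.

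## 2 Introduction and Motivation

Digital pre-distortion aims to invert the DT system seen between the input of a modulator and the output of a demodulator. Tanovic, Megretski, Li, Stojanovic and Osqui [1] analyzed the following chain.

```
 u[n]  +---+ w[n] +---+ x(t) +---+ y(t) +---+      +---+ v[n]
------>| C |----->| M |----->| F |----->| H |----->| D |----->
       +---+      +---+      +---+      +---+      +---+
```

The modulator is $(\mathbf Mw)(t)=\operatorname{Re}\{e^{j\omega_ct}w[\lfloor t\rfloor]\}$, where $\omega_c=2\pi M$ and $M\in\mathbb N$. The ideal filter $\mathbf H$ keeps the frequencies with $\big||\omega|-\omega_c\big|<\pi$, and $\mathbf D$ is the inverse of $\mathbf{HM}$. We take $\mathbf F=\mathbf I+\delta\mathbf G$, where $\delta>0$ and
$$(\mathbf Gx)(t)=\sum_{k=1}^{N_b}b_k\prod_{i=1}^{d_k}x(t-t_{k,i}),\qquad b_k\in\mathbb R,\quad 1\le d_k\le d,\quad 0\le t_{k,i}\le m,\tag{1}$$
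with $d,m\in\mathbb N$. Thus $\mathbf S=\mathbf{DHFM}=\mathbf I+\delta\mathbf\Delta$, where $\mathbf\Delta=\mathbf{DHGM}$.

It is shown in [1] that $\mathbf S$ is a short-memory Volterra system followed by long-memory linear filters. The sequel [2] gives $\mathbf D$ explicitly and observes that these filters are discontinuous at the band edge. Both papers take $\mathbf S^{-1}$ as the ideal compensator, conditionally on its existence, and approximate it by $2\mathbf I-\mathbf S$ on small-gain grounds. Contraction arguments for distorted band-limited signals go back to Landau and Miranker [3], and higher-order approximate inverses to Schetzen [4].

However, a nonlinear polynomial system has small incremental gain only on signals of bounded peak, and the inverse need not stay among these. This leads to the question of this paper: *which data can be transmitted without distortion if the compensator must satisfy $\|w\|_\infty\le R$?*

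Call $u\in\ell^2$ *correctable* if $\mathbf Sw=u$ for some $w\in\ell^2$ with $\|w\|_\infty\le R$. Define
$$\mathcal E(u)=\inf\{\|\mathbf Sw-u\|_2^2:\ w\in\ell^2,\ \|w\|_\infty\le R\}.$$
Then $\mathcal E(u)/\|u\|_2^2$ is the least squared error vector magnitude (EVM) of any peak-limited compensator, regardless of its complexity, memory or causality.

The closest earlier results concern linear systems. No stable linear band-pass filter exists for bounded band-limited signals [5]. The expected peak of a sum of $N$ shifted sinc pulses with random signs has order $\log\log N$ [6], against $\log N$ in the worst case. Here the signal whose peak matters solves a nonlinear equation, and the correction accumulated at long time scales changes the distortion produced at shorter ones. We show that this feedback is a planar control system whose time variable is $\delta$ times the logarithm of the scale. This gives exact constants in the exponents. It also reveals an effect with no linear counterpart: the control system can escape to infinity in finite time, and then $\theta$ stays bounded however large $R$ is.

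Two ideas are borrowed from elsewhere. Reduction of a singular integral to dynamics in a logarithmic scale is used in fluid mechanics, for example in [7]. Lemma 3.7 localizes Zygmund's exponential estimate for conjugate functions [8, Ch. VII], using Brownian motion in the manner of [9].

## 3 Main Result

Let $\mu=1/(4M)$ and
$$\kappa(t)=(1-\mu^2)e^{-j\omega_ct}\cos\pi t+\mu e^{j\omega_ct}(\mu\cos\pi t+j\sin\pi t).\tag{2}$$
This function contains only the band-edge frequencies $\pm\omega_c\pm\pi$, and $\kappa(t+1)=-\kappa(t)$. For any sequence $w$ put
$$(\mathbf Bw)[n]=\int_n^{n+1}(\mathbf{GM}w)(t)\,\kappa(t)\,dt .$$
For a periodic sequence $u$ and $z\in\mathbb C$, let $\Phi_u(z)$ be the mean value of the periodic sequence $\mathbf B(u+z\nu)$. It is a polynomial of degree at most $d$ in $\operatorname{Re}z$ and $\operatorname{Im}z$. We call $\mathbf G$ *edge-neutral* if $\Phi_u(0)=0$ for every periodic $u:\mathbb Z\to\mathbb C$.

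Given a constellation $A$, a *trajectory* is a solution of
$$\dot z=\Phi_u(z)-\Phi_{u'}(z),\qquad z(0)=0,\tag{3}$$
where the controls $u,u'$ are periodic $A$-valued sequences which may be switched finitely many times. Define
$$P(s)=\sup\{|a+z(s)|:\ a\in A,\ z\text{ a trajectory on }[0,s]\}\in[\|A\|,\infty].$$
The choice $u=u'$ shows that $P$ is nondecreasing. A number $\theta\in(0,\infty)$ is the *critical exponent* if $P(s)<R$ for $s<\theta$ and $P(s)>R$ for $s>\theta$.

**Theorem 3.1.** *Let $R>\|A\|$.*

*(a) If $\mathbf G$ is edge-neutral, then for all small $\delta$ every $u\in\ell^2$ with $\|u\|_\infty\le\|A\|$ is correctable.*

*(b) If $\mathbf G$ is not edge-neutral, and no nonzero real polynomial of degree at most $d$ on $\mathbb R^2$ vanishes on $A$, then the critical exponent exists.*

The condition on $A$ holds for a disc, and for 64QAM when $d\le7$.

**Theorem 3.2.** *Fix $\mathbf G,M,A,R$ for which the critical exponent $\theta$ exists, and let $\delta\to0$.*

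*(a) Suppose $0\in A$. The shortest uncorrectable burst over $A$ has length $e^{(\theta+o(1))/\delta}$. Moreover, with the supremum taken over all nonzero bursts,*
$$\sup_u\ \mathcal E(u)/\|u\|_2^2=e^{-(\theta+o(1))/\delta}.$$

*(b) Let $u$ be a burst of $N$ independent symbols with a fixed common distribution whose support is $A$. If $N=N(\delta)$ and $\delta\log\log N\to s_0$, then the probability that $u$ is correctable tends to $1$ when $s_0<\theta$, and to $0$ when $s_0>\theta$. Moreover, the lower and upper limits of $\mathbb E\,\mathcal E(u)/\mathbb E\|u\|_2^2$ as $N\to\infty$ at fixed $\delta$ both have the form*
$$\exp\big(-e^{(\theta+o(1))/\delta}\big).$$

*Proof.* Both theorems will be deduced from five lemmas. Constants, written $C$ or $O(\cdot)$, may depend on $\mathbf G,M,A,R$ and on fixed auxiliary choices such as $\Lambda,s,p,\beta$. They never depend on $\delta$, $N$ or the data, and they depend on $\varepsilon$ only when written $C_\varepsilon$. The parameter $\delta$ is taken small after all other choices have been made.

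The first lemma is the decomposition of [1, 2], with the band-edge discontinuity evaluated.

**Lemma 3.3.** *There are finitely many monomials $(\mathbf V_kw)[n]$, of degrees between $1$ and $d$ in the real and imaginary parts of $w[n],\dots,w[n-m]$, constants $B_k$, and sequences $g_k[n]=O(1/(1+n^2))$, such that for $w\in\ell^2$*
$$\mathbf Bw=\nu\sum_kB_k\mathbf V_kw,\qquad \mathbf\Delta w=\nu\,\mathcal H\mathbf Bw+\sum_kg_k*\mathbf V_kw .\tag{4}$$

*Proof.* Expanding (1) gives $(\mathbf{GM}w)(n+t)=\sum_ky_k(t)(\mathbf V_kw)[n]$ for $t\in[0,1)$, with bounded real functions $y_k$. This proves the first identity, with $B_k=\int_0^1y_k\kappa\,dt$.

Put $\Pi(\Omega)=\int_0^1e^{-j\Omega t}dt$ and $\rho(\Omega)=\Omega/(\Omega+2\omega_c)$. For $|\Omega|<\pi$, the Fourier transforms of $w$ and $x=\mathbf Mw$ satisfy
$$2X(\omega_c+\Omega)/\Pi(\Omega)=W(\Omega)+\rho(\Omega)\overline{W(-\Omega)} .$$
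Solving for $W$ gives $\mathbf D$. Hence $\mathbf\Delta w=\sum_kh_k*\mathbf V_kw$, where $h_k$ has Fourier transform
$$H_k(\Omega)=\frac{a_k(\Omega)-\rho(\Omega)\overline{a_k(-\Omega)}}{1-\rho(\Omega)\rho(-\Omega)},\qquad a_k(\Omega)=\frac2{\Pi(\Omega)}\int_0^1y_k(t)e^{-j(\omega_c+\Omega)t}dt .$$
These functions are smooth on $[-\pi,\pi]$. Two integrations by parts give
$$h_k[n]=\frac{(-1)^n}{n}\cdot\frac{H_k(\pi)-H_k(-\pi)}{2\pi j}+O(n^{-2}).$$
Substituting $\rho(\pm\pi)=\pm\mu/(1\pm\mu)$ and $2/\Pi(\pm\pi)=\pm j\pi$ shows that the second fraction equals $B_k$. $\square$

Fix $\Lambda\ge R$. Let $\sigma$ be the nearest-point projection of $\mathbb C$ onto the disc $|z|\le\Lambda$, applied to sequences sample by sample. We study the clipped equation
$$w+\delta\,\mathbf\Delta\sigma w=u,\tag{5}$$
and write
$$c=\nu(w-u),\qquad f=\mathbf B\sigma w,\qquad \bar c_r[n]=\operatorname{av}_{[n-r:n+r]}c .$$

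**Lemma 3.4.** *Fix $1<p<\infty$ and $0\le\beta<1-1/p$. For small $\delta$, equation (5) has a unique solution $w\in\ell^2$ for each $u\in\ell^2$. In each of the norms $\|y\|=\|(1+|\cdot-k|)^\beta y\|_p$, $k\in\mathbb Z$, the solutions for two inputs satisfy*
$$\|w-w'\|\le2\|u-u'\|,\qquad\|c-c'\|\le C\delta\|u-u'\|.\tag{6}$$
*Furthermore,*
$$\mathcal E(u)\ge\tfrac14\|(|w|-R)_+\|_2^2,\qquad\text{and}\qquad\mathcal E(u)\le\|(|w|-R)_+\|_2^2\ \text{ if }\Lambda=R.\tag{7}$$

*Proof.* The transform $\mathcal H$ is bounded on $\ell^p$ with weight $(1+|n|)^{\beta p}$ whenever $-1<\beta p<p-1$, by the discrete Hunt–Muckenhoupt–Wheeden theorem [10]. Convolution with each $g_k$ is bounded there because $\sum_n|g_k[n]|(1+|n|)^\beta<\infty$. Each $\mathbf V_k\sigma$ is a globally Lipschitz function of $m+1$ consecutive samples. Thus $\mathbf\Delta\sigma$ is Lipschitz in $\ell^2$ and, uniformly, in the stated norms.

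For small $\delta$, the iteration $w\mapsto u-\delta\mathbf\Delta\sigma w$ started at $u$ converges in $\ell^2$ to the unique solution. The first bound in (6) holds for the iterates by induction, and passes to the limit by Fatou's lemma. The second follows from it.

Any $v\in\ell^2$ with $\|v\|_\infty\le R$ solves (5) with input $\mathbf Sv$. Therefore $\|(|w|-R)_+\|_2\le\|w-v\|_2\le2\|u-\mathbf Sv\|_2$. If $\Lambda=R$, then $v=\sigma w$ obeys the peak limit and $\mathbf Sv-u=\sigma w-w$. This proves (7). $\square$

For a bounded sequence put $\|y\|_*=\sup_I(\operatorname{av}_I|y-\operatorname{av}_Iy|^3)^{1/3}$, where $I$ ranges over finite intervals. Means of $y$ over nested intervals of comparable length differ by $O(\|y\|_*)$. The next lemma is the classical mean-oscillation estimate for $\mathcal H$, in the form we need.

**Lemma 3.5.** *For $y\in\ell^2$ and $r\in\mathbb N$,*
$$\Big(\operatorname{av}_{|n|\le r}\Big|(\mathcal Hy)[n]+\sum_{|l|>r}\frac{y[l]}l\Big|^3\Big)^{1/3}\le C\|y\|_* .$$
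*In particular, $\|\mathcal Hy\|_*\le C\|y\|_*$.*

*Proof.* The expression inside the modulus is $\sum_lk(n,l)y[l]$, where $k(n,l)=1_{l\ne n}/(n-l)+1_{|l|>r}/l$. We have $|k(n,l)|\le2r/l^2$ for $|l|>2r$, and $\sum_lk(n,l)=0$. We may therefore subtract from $y$ its mean over $[-2r:2r]$.

The terms with $|l|\le2r$ then contribute $O(\|y\|_*)$, by the $\ell^3$ bound for $\mathcal H$ and by $1_{|l|>r}/|l|\le1/r$. The terms with $2^ir<|l|\le2^{i+1}r$, $i\ge1$, contribute $O(i2^{-i}\|y\|_*)$. Summing proves the estimate, and translating it gives the last claim. $\square$

By (4), $\|f\|_\infty\le C$ and $c=-\delta\mathcal Hf+O(\delta)$ uniformly. Put
$$\gamma(r)=\delta\sum_{|l|>r}f[l]/l .$$
Lemma 3.5 gives, for $r\in\mathbb N$,
$$\operatorname{av}_{|n|\le r}|c[n]-\gamma(r)|\le C\delta,\qquad|c[0]-\gamma(r)|\le C\delta(1+\log r).\tag{8}$$
The second bound follows from the first at $r=1$ and the bound on $f$. The same estimates hold around any other center.

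Let $\hat\Phi_u(z)$ be the mean of $\mathbf B\sigma(u+z\nu)$. A *clipped trajectory* is a solution of (3) with $\hat\Phi$ in place of $\Phi$. We use three facts.

1. The maps $\hat\Phi_u$ are bounded and Lipschitz, uniformly over all periodic $u$.
2. Any convex combination of maps $\Phi_u$ with $A$-valued $u$ is a locally uniform limit of such maps, and likewise for $\hat\Phi_u$. To see this, concatenate long stretches of even length from the given sequences, in the required proportions. Only $m$ samples are affected at each junction.
3. Shifting $u$ by one sample replaces $\Phi_u(z)$ by $-\Phi_u(-z)$, so $-z$ is a trajectory whenever $z$ is. Consequently, if $P(s)<R$, clipping never becomes active up to time $s$, and all clipped trajectories satisfy $|a\pm z|\le P(s)$ on $[0,s]$ for $a\in A$.

**Lemma 3.6.** *Fix $s>0$. There are integers $r=r(\delta)$, with $\delta\log r\to s$, for which the following hold.*

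*(a) Let $P(s)<R$ and $\Lambda=R$. There is $\varepsilon>0$ such that, for small $\delta$, we have $|w[n]|<R$ whenever $u$ is $A$-valued on $[n-r:n+r]$ and $|\bar c_r[n]|\le\varepsilon$.*

*(b) Let $P(s)>R$. There are $\Lambda\ge R$, $\varepsilon>0$ and, for each small $\delta$, a word $u^*:[-r:r]\to A$ with the following property. If $|u[n+l]-u^*[l]|\le\varepsilon$ for $|l|\le r$, and $|\bar c_r[n]|\le\varepsilon$, then $|w[n]|\ge R+\varepsilon$.*

*Proof.* By time invariance we may take $n=0$. Put
$$\eta=\sqrt\delta,\qquad n_0=2\lceil1/\delta\rceil,\qquad n_{i+1}=n_i+2\lceil\eta n_i\rceil,\qquad h_i=\delta\,\frac{n_{i+1}-n_i}{n_i}.$$
Let $J$ be the largest index with $\sum_{i<J}h_i\le s$, and set $r=n_J$. Since $h_i=O(\delta\eta)$ and $h_i=(1+O(\eta))\,\delta\log(n_{i+1}/n_i)$, we have $\delta\log r\to s$.

The blocks $I_i^+=[n_i+1:n_{i+1}]$ and $I_i^-=-I_i^+$ have even length, at least $2\eta n_i\ge1/\eta$. Let $u_i^\pm$ be the periodic extension of $u$ from $I_i^\pm$. By (8), the mean of $|c-\gamma(n_{i+1})|$ over either block is $O(\delta/\eta)=O(\eta)$. Recall that $f=\mathbf B\sigma(u+\nu c)$. Discarding the first $m$ samples of the block therefore gives
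$$\operatorname{av}_{I_i^\pm}f=\hat\Phi_{u_i^\pm}(\gamma(n_{i+1}))+O(\eta).$$
Also $1/|l|=(1+O(\eta))/n_i$ on both blocks. With $X_i=\hat\Phi_{u_i^+}-\hat\Phi_{u_i^-}$, we obtain
$$\gamma(n_i)=\gamma(n_{i+1})+h_iX_i(\gamma(n_{i+1}))+O(\eta h_i).$$

This is an Euler scheme. Let $z_{\rm end}$ be the point reached from $0$ by following the fields $X_{J-1},\dots,X_0$ for times $h_{J-1},\dots,h_0$. The discrete Gronwall inequality gives $|\gamma(n_0)-z_{\rm end}|\le C(\eta+|\gamma(r)|)$. By (8),
$$|c[0]-z_{\rm end}|\le C(\eta+|\bar c_r[0]|).\tag{9}$$

In case (a), $z_{\rm end}$ is the endpoint of a clipped trajectory of duration at most $s$. Fact 3 gives $|w[0]|\le P(s)+C(\eta+\varepsilon)$, which is less than $R$ for small $\varepsilon$ and $\delta$.

In case (b), fix a trajectory $z$ and $a\in A$ with $|a+z(s)|>R$. Take $\Lambda>\|A\|+\max_{[0,s]}|z|$, so that $z$ is also a clipped trajectory. On $I_i^+$ and $I_i^-$, let $u^*$ agree respectively with the two controls which $z$ uses at time $\sum_{i<k<J}h_k$. On $[-n_0:n_0]$, put $u^*=a$.

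If $u$ is within $\varepsilon$ of $u^*$, then $X_i$ differs from the clipped field driving $z$ by $O(\eta+\varepsilon)$, except during the boundedly many steps that contain a switch. Gronwall's inequality and (9) give $w[0]=a+z(s)+O(\eta+\varepsilon)$. This proves (b). $\square$

For $\Lambda=R$, let $\mathcal N(u)$ be the number of samples with $|w[n]|>R$. It is finite, and $u$ is correctable if $\mathcal N(u)=0$. By (6), (7) and Hölder's inequality, for fixed $p>2$ and small $\delta$,
$$\mathcal E(u)\le4\,\mathcal N(u)^{1-2/p}\|u\|_p^2.\tag{10}$$

**Lemma 3.7.** *Let $0\in A$, $P(s)<R$ and $0<s'<s$. For small $\delta$, every burst over $A$ satisfies $\mathcal N(u)\le e^{-s'/\delta}\|u\|_2^2$.*

*Proof.* Take $\Lambda=R$ and $\eta=\sqrt\delta$. Let $K(z)$ be the closure of the set of values $\hat\Phi_v(z)$, over periodic $A$-valued $v$. By Facts 1 and 2, these sets are convex and uniformly bounded. They are Lipschitz in $z$ for the Hausdorff distance, with some constant $L$.

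For $\zeta=x+jy$ with $y\ge1/\delta$, define
$$Z(\zeta)=\delta\sum_lf[l]\operatorname{Re}\frac1{l-\zeta},\qquad Y(\zeta)=\frac1\pi\sum_lf[l]\operatorname{Im}\frac1{l-\zeta}.$$
Since $f\in\ell^2$, the function $\langle\xi,Z\rangle/\delta+j\pi\langle\xi,Y\rangle$ is bounded and analytic for every $\xi\in\mathbb C$, and $Z\to0$ as $y\to\infty$.

Let $n=\lfloor x\rfloor$. The kernel $\operatorname{Re}(l-\zeta)^{-1}$ is $O(1/y)$ everywhere, and equals $(l-n)^{-1}+O(y(l-n)^{-2})$ for $|l-n|>y$. So $Z(\zeta)$ is within $O(\delta)$ of the sum $\gamma(\lceil y\rceil)$ centered at $n$. For $y=1/\delta$, the kernel differs from that of $-\mathcal H$ by $O(\log(1/\delta))$ in $\ell^1$. Using (8) and $\|f\|_2\le C\|u\|_2$, we get
$$|Z(x+j/\delta)-c[n]|\le C\eta,\qquad\int_{\mathbb R}|Z(x+j/\delta)|^2dx\le C\|u\|_2^2.\tag{11}$$

Next, $Y=\sum_lp_lf[l]$, where the weights $p_l=y/(\pi|l-\zeta|^2)$ have sum $1+O(\delta)$ and total variation $O(\delta)$. Applying (8) at the radii $2^i\lceil y\rceil$ gives $\sum_lp_l|c[l]-Z(\zeta)|=O(\delta)$. Neighboring weights are comparable. Hence replacing $c$ by the constant $Z(\zeta)$ in $f=\mathbf B\sigma(u+\nu c)$ changes $Y$ by $O(\delta)$.

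Now cut $\mathbb Z$ into blocks of length $2\lceil1/\eta\rceil$, and replace the weights by their block means. This costs $O(\eta)$. Each block mean of $\mathbf B\sigma(u+Z(\zeta)\nu)$ is within $O(\eta)$ of $K(Z(\zeta))$, because $u$ is $A$-valued everywhere. By convexity,
$$\operatorname{dist}\big(Y(\zeta),K(Z(\zeta))\big)\le C\eta.\tag{12}$$

Fix a small $\varepsilon>0$ and put $\lambda=1-\varepsilon$. Start a planar Brownian motion at $j(y_0+1/\delta)$, with $y_0$ so large that $|Z|\le\varepsilon$ there. Stop it on the line $y=1/\delta$. Divide its path into steps $i=0,1,\dots$, and let $Z_i$ be the value of $Z$ at the start of step $i$. The step is *completed* when $|Z-Z_i|$ reaches $\varepsilon$. Otherwise it ends when the motion stops. In both cases $Z_{i+1}$ denotes the final value.

By (12), during step $i$ the value of $Y$ lies in the closed $(L+1)\varepsilon$-neighborhood $K_i$ of $K(Z_i)$. The symmetric convex set $U_i=K_i-K_i$ contains the disc of radius $\varepsilon$ and lies in a disc of radius $C$. Let $t_i$ be the norm of $Z_{i+1}-Z_i$ for which $U_i$ is the unit ball.

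Let $\xi$ belong to the polar set of $U_i$. Then $\langle\xi,K_i\rangle$ is an interval of length at most $1$, with some midpoint $b$. The function
$$e^{\lambda\langle\xi,Z-Z_i\rangle/\delta}\cos\big(\lambda\pi(\langle\xi,Y\rangle-b)\big)$$
is bounded and harmonic, and its cosine factor is at least $\cos(\lambda\pi/2)$ throughout the step. Write $\mathbb E_i$ for expectation conditional on the path up to the start of the step. Optional stopping gives
$$\mathbb E_i\,e^{\lambda\langle\xi,Z_{i+1}-Z_i\rangle/\delta}\le1/\cos(\lambda\pi/2).$$

The polar set has an $(\varepsilon/C)$-net of at most $C_\varepsilon$ points, and some point of this net satisfies $\langle\xi,Z_{i+1}-Z_i\rangle\ge\lambda t_i$. Hence $\mathbb E_ie^{\lambda^2t_i/\delta}\le C_\varepsilon$. A completed step has $t_i\ge\varepsilon/C$, so for small $\delta$
$$\mathbb E_i\big[e^{\lambda^3t_i/\delta};\ \text{step $i$ is completed}\big]\le C_\varepsilon e^{-\lambda^2\varepsilon^2/(C\delta)}\le\tfrac12.\tag{13}$$

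Suppose that the completed steps are $0,\dots,J$, and that $t_1+\dots+t_J\le s$. Join $Z_1,\dots,Z_{J+1}$ by segments traversed in times $t_1,\dots,t_J$. The velocity on the $i$th segment lies in $U_i$. Along that segment it is therefore within $C\varepsilon$ of some field $\hat\Phi_v-\hat\Phi_{v'}$ with $A$-valued controls. Since $|Z_1|\le2\varepsilon$, Gronwall's inequality puts the exit value of $Z$ within $C\varepsilon$ of the endpoint of a clipped trajectory of duration at most $s$. The same is trivially true if step $0$ is not completed. In both cases, Fact 3 and (11) show that the exit abscissa $x$ satisfies
$$|w[\lfloor x\rfloor]|\le P(s)+C(\varepsilon+\eta)<R .$$

Thus $|w[\lfloor x\rfloor]|>R$ requires step $0$ to be completed, followed by completed steps $1,\dots,J$ with $t_1+\dots+t_J>s$. By (13) and Markov's inequality, the latter event has conditional probability at most $\sum_{J\ge1}2^{-J}e^{-\lambda^3s/\delta}$.

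The exit density is $y_0/(\pi(x^2+y_0^2))$, and $Z$ is a bounded martingale along the path. By (11), step $0$ is completed with probability at most $C\|u\|_2^2/(\varepsilon^2y_0)$. Finally, $\pi y_0$ times the probability that $|w[\lfloor x\rfloor]|>R$ tends to $\mathcal N(u)$ as $y_0\to\infty$. Therefore $\mathcal N(u)\le C_\varepsilon e^{-\lambda^3s/\delta}\|u\|_2^2$. It remains to take $\varepsilon$ so small that $\lambda^3s>s'$. $\square$

We now deduce the theorems.

*Theorem 3.1.* Each monomial in (4) is a delayed copy $V[n-i]$ of a unique monomial $V[n]$ whose most recent sample is $w[n]$. In $\sum_kB_k\mathbf V_k$, replace every $V[n-i]$ by $(-1)^iV[n]$, and call the resulting polynomial $\Gamma$. Telescoping gives
$$(\mathbf Bw)[n]=\nu[n](\Gamma w)[n]+b[n]-b[n-1],$$
where $\nu b$ is a fixed polynomial, without constant term, in finitely many delayed samples of $w$.

If $\Gamma=0$, then $\mathbf G$ is edge-neutral. The first differences of the kernel of $\mathcal H$ are summable, so $\|\mathcal Hf\|_\infty\le C$ and $\|w-u\|_\infty\le C\delta$. With $\Lambda=R$, this gives the conclusion of (a).

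If $\Gamma\ne0$, fix an even period $q>2m$. On $q$-periodic sequences, $Q(u)=\Phi_u(0)=\operatorname{av}_{[1:q]}\nu\,\Gamma u$ is a polynomial in $2q$ real variables. Distinct pairs (position, monomial of $\Gamma$) give distinct monomials of $Q$, because $q>2m$. So $Q$ is nonconstant, and $\mathbf G$ is not edge-neutral. This completes (a).

For (b), choose a partial derivative $\partial$ of order $\deg Q$ such that $\partial Q$ is a nonzero constant $e_0$. By the hypothesis on $A$, evaluations at points of $A$ span the dual of the real polynomials of degree at most $d$ on $\mathbb R^2$. Taking tensor products, we find finitely many real weights $\lambda_u$, $u\in A^q$, with $\sum_u\lambda_u\tilde Q(u)=\partial\tilde Q(0)$ for every polynomial $\tilde Q$ of degree at most $d$. The choices $\tilde Q=1$ and $\tilde Q=Q(\cdot+z\nu)$ give
$$\sum_u\lambda_u=0,\qquad\sum_u\lambda_u\Phi_u(z)=e_0\quad\text{for all }z .$$

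Separate the positive and negative weights and apply Fact 2. For some $e_1\ne0$, both constant fields $\pm e_1$ are then locally uniform limits of fields allowed in (3). Following the appropriate one for an additional time $h$ gives
$$P(s+h)^2\ge P(s)^2+h^2|e_1|^2 .$$
So $P$ is unbounded, and strictly increasing where finite. The fields in (3) are uniformly bounded on bounded sets, so $P(s)\to\|A\|<R$ as $s\to0$. Hence $\sup\{s:P(s)<R\}$ is the critical exponent.

*Theorem 3.2(a).* Take $r$ from Lemma 3.6. For a burst of length at most $2r+1$, (6) gives
$$|\bar c_r[n]|\le\|c\|_2/\sqrt{2r+1}\le C\delta\quad\text{for every }n .$$
If $s<\theta$, all such bursts are correctable by Lemma 3.6(a), since $0\in A$. If $s>\theta$, the burst formed by $u^*$ has $\mathcal E\ge\varepsilon^2/4$, by Lemma 3.6(b) and (7), while its energy is $O(r)$. Letting $s\to\theta$ proves the assertion on lengths and the lower bound on the error.

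For the upper bound, insert Lemma 3.7 and $\|u\|_p^p\le C\|u\|_2^2$ into (10). This yields $\mathcal E(u)\le Ce^{-(1-2/p)s'/\delta}\|u\|_2^2$, where $s'<\theta$ and $p>2$ are arbitrary.

*Theorem 3.2(b).* Fix $s\ne\theta$, and take $r,\Lambda,\varepsilon$ from Lemma 3.6, with $\varepsilon<R-\|A\|$. Fix $\beta\in(\frac12,1)$. By (6) with $p$ large, changing the symbol $u[k]$ within $A\cup\{0\}$ changes $c[n]$ by at most $C\delta(1+|n-k|)^{-\beta}$.

Random bursts on $[1:N]$ and on $[0:N-1]$ can be coupled to differ in only two symbols. Time invariance and $c=\nu(w-u)$ therefore give $|\mathbb E(c[n]+c[n+1])|\le C\delta$. On the other hand, $|c[n]-c[n+1]|\le C\delta$ by (8). Hence $|\mathbb Ec[n]|\le C\delta$ for all $n$.

We use McDiarmid's inequality [11]: if a real function $X$ of independent variables changes by at most $\alpha_k$ when the $k$th variable changes, then $\mathbb P(|X-\mathbb EX|>t)\le2\exp(-2t^2/\sum\alpha_k^2)$. For the real and imaginary parts of $\bar c_l[n]$, $l\ge0$, we may take $\alpha_k=C\delta(1+l+|n-k|)^{-\beta}$. Writing $D_n$ for the distance from $n$ to $[1:N]$, we obtain
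$$\mathbb P\big(|\bar c_l[n]|>\varepsilon/2\big)\le4\exp\Big(-\frac{(1+l+D_n)^{2\beta-1}}{C_\varepsilon\delta^2}\Big).\tag{14}$$

Let $s<\theta$. For $n\in[r+1:N-r]$, apply Lemma 3.6(a) and (14) with $l=r$. For all other $n$, the inequality $|w[n]|>R$ implies $|c[n]|>\varepsilon$, and we apply (14) with $l=0$. These positions contribute at most $Cr\exp(-1/(C_\varepsilon\delta^2))$ in total. Thus, uniformly in $N$,
$$\mathbb E\,\mathcal N(u)\le4N\exp(-r^{2\beta-1})+o(1).$$
If $s_0<\theta$, choose $s$ and $\beta$ with $(2\beta-1)s>s_0$. Then $\mathbb E\,\mathcal N(u)\to0$, so $u$ is correctable with probability tending to $1$. Also, (10) with $p=4$ and Jensen's inequality give
$$\limsup_{N\to\infty}\ \mathbb E\,\mathcal E(u)/N\le C\exp(-r^{2\beta-1}/2).\tag{15}$$

Let $s>\theta$. Choose $J=\lfloor N/(2r+1)\rfloor$ disjoint windows of length $2r+1$ in the burst. Call a window *matching* if its symbols are within $\varepsilon$ of those of $u^*$. This has probability $q\ge q_0^{2r+1}$, where $q_0=\inf_{a\in A}\mathbb P(|u[1]-a|\le\varepsilon)$ is positive by compactness.

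Conditioning on a match amounts to resampling the symbols in that window. By (6) in $\ell^2$, this changes $\bar c_r$ at its center by at most $C\delta$. By (14), the conditional probability that $|\bar c_r|>\varepsilon$ there is $o(1)$, uniformly in $N$ and in the window. Each matching window with $|\bar c_r|\le\varepsilon$ at its center contributes at least $\varepsilon^2/4$ to the lower bound in (7). Hence
$$\liminf_{N\to\infty}\ \mathbb E\,\mathcal E(u)/N\ge\frac{\varepsilon^2q_0^{2r+1}}{8(2r+1)}.\tag{16}$$

If $s_0>s$, then $Jq\to\infty$. The number of matching windows is binomial, so it exceeds $Jq/2$ with probability tending to $1$. By Markov's inequality, with probability tending to $1$ fewer than $Jq/2$ of them have $|\bar c_r|>\varepsilon$ at the center. When both events occur, $u$ is uncorrectable.

Finally, $\mathbb E\|u\|_2^2$ is a fixed positive multiple of $N$. Letting $s\to\theta$ and $\beta\to1$ in (15) and (16) completes the proof of both theorems. $\blacksquare$

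## 4 Results for Cubic Distortion

The test model of [1] is
$$(\mathbf Fx)(t)=x(t)-\delta\,x(t-\tau_1)x(t-\tau_2)x(t-\tau_3).\tag{17}$$
We first solve one case in closed form, and then treat the parameters used in the simulations of [1].

Let $\tau_1=\tau_2=\tau_3=\frac12$, and let $A\subset[-1,1]$ contain $\pm1$. For real $u$ and $z$, integration over the intervals $[n+\frac12,n+\frac32)$ shows that $\Phi_u(z)$ is the mean of $(-1)^M\alpha_M(z+\nu u)^3$, where
$$\alpha_M=\int_{-1/2}^{1/2}\kappa(t)\cos^3\omega_ct\,dt=\frac{\mu^2}\pi+\Big(1-\frac{\mu^2}2\Big)\int_{-1/2}^{1/2}\cos^4\omega_ct\,\cos\pi t\,dt>0 .$$
All trajectories are therefore real. Their maximal speed is $\alpha_M((z+1)^3-(z-1)^3)=2\alpha_M(1+3z^2)$, attained by the controls $\pm\nu$. Consequently, for $R>1$ and for $s$ below the first pole,
$$P(s)=1+\frac{\tan(2\sqrt3\,\alpha_Ms)}{\sqrt3},\qquad\theta=\frac{\arctan(\sqrt3\,(R-1))}{2\sqrt3\,\alpha_M}.$$
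As $R\to\infty$, the exponent increases only to $\pi/(4\sqrt3\,\alpha_M)$. As $M\to\infty$, this limit tends to $\pi^2/(3\sqrt3)\approx1.90$.

**Theorem 4.1.** *Consider (17) with $M=10$ and $(\tau_1,\tau_2,\tau_3)=(0.2,0.3,0.4)$.*

*(a) For 64QAM normalized by $\|A\|=1$, and every $R>1$, the critical exponent exists and is less than $2.9$.*

*(b) There are absolute constants $\varepsilon_0,C_0>0$ with the following property. If $\delta R^2\le\varepsilon_0$, $0<|a|\le R$ and $\log N\ge C_0/(\delta|a|^2)$, then the signal*
$$u[n]=(-1)^n\operatorname{sign}(n)\,a\quad(|n|\le N),\qquad u[n]=0\quad(|n|>N)$$
*is not correctable.*

Part (b) is not asymptotic. The amplifier and the peak limit may be fixed, and the data amplitude $|a|$ may be arbitrarily small.

*Proof.* Let $\Psi=\Phi_0$ and $\chi(t)=\prod_i\operatorname{sign}(t-\tau_i)$. Since each $M\tau_i$ is an integer,
$$\Psi(z)=-\tfrac38|z|^2(J_1z+J_{-1}\bar z)-\tfrac18(J_3z^3+J_{-3}\bar z^3),\qquad J_k=\int_0^1\chi(t)e^{jk\omega_ct}\kappa(t)\,dt .$$
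For an integer $i$, direct integration gives
$$\int_0^1\chi(t)e^{j(i\omega_c\pm\pi)t}dt=-\frac{2(2\cos\frac\pi{10}-1)\,e^{\pm0.3\pi j}}{j(i\omega_c\pm\pi)} .$$
The modulus is below $0.58$ for $i=0$, and below $0.015$ for $|i|\ge2$.

In (2), the moduli of the coefficients sum to less than $1$ at the frequencies $-\omega_c\pm\pi$, and to $\mu=1/40$ at $\omega_c\pm\pi$. Thus $|J_{-1}|<0.03$ and $|J_{\pm3}|<0.016$, while $J_1$ is within $0.001$ of $\int_0^1\chi\cos\pi t\,dt$. It follows that
$$\Psi(z)=\alpha|z|^2z+E(z),\qquad\alpha=\tfrac3{4\pi}\big(2\cos\tfrac\pi{10}-1\big)\sin\tfrac{3\pi}{10}>0.174,$$
where $E$ is a cubic form in $z,\bar z$ whose coefficients have moduli summing to less than $0.016$. For $|a|=1$, the differential of $\Psi$ therefore satisfies
$$\langle a,D\Psi(z)a\rangle\ge0.126\,|z|^2+0.348\,\langle a,z\rangle^2 .$$
Integrating from $z-a$ to $z+a$ gives
$$\langle a,\Psi(z+a)-\Psi(z-a)\rangle\ge0.316+0.252\,|z|^2+0.696\,\langle a,z\rangle^2.\tag{18}$$

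Since $\Phi_{z\nu}(0)=\Psi(z)$ is not identically zero, Theorem 3.1(b) applies. Let $a$ be a corner of the constellation. The controls $\pm a\nu$ give $\dot z=\Psi(z+a)-\Psi(z-a)$. By (18), $x=\langle a,z\rangle$ satisfies $\dot x\ge0.316(1+3x^2)$. This trajectory escapes to infinity by time $\pi/(0.632\sqrt3)<2.9$, which proves (a).

For (b), rescaling all signals by $1/|a|$ replaces $\delta$ by $\delta|a|^2$ and $R$ by $R/|a|$. We may thus assume $|a|=1\le R$. From here on all constants are absolute.

Suppose that $\mathbf Sw=u$ with $w\in\ell^2$ and $\|w\|_\infty\le R$. Put $v=\nu w$, $c=v-\nu u$ and $f=\mathbf Bw$, and define $\gamma$ as before. All monomials are cubic, so $\nu\mathbf V_kw=\pm\mathbf V_kv$. By (4),
$$c=-\delta\mathcal Hf-\delta\sum_k\pm(\nu g_k)*\mathbf V_kv,\qquad f[n]=Q(v[n],v[n-1]),\tag{19}$$
where $Q$ is a cubic form with $Q(z,z)=\Psi(z)$.

The monomials have Lipschitz constant $O(R^2)$ on the range of $v$, so $\|\mathbf V_kv\|_*+\|f\|_*\le CR^2\|v\|_*$. Lemma 3.5 and (19) give $\|c\|_*\le C\varepsilon_0(2+\|c\|_*)$. For small $\varepsilon_0$, we conclude that
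$$\|c\|_*\le C\varepsilon_0,\qquad\|v\|_*\le3,\qquad\delta\|f\|_*\le C\varepsilon_0 .$$

Let $z_r=\bar c_r[0]$. Since $\nu u$ is odd, $z_r$ is also the mean of $v$ over $[-r:r]$, and $|z_r|\le R$. The mean of $|v-z_r|$ over this interval shifted by $i$ is $O(\log(2+|i|))$, by comparison through doubling intervals. Also $|(\mathbf V_kv)[n]|\le R^2(|v[n]|+|v[n-1]|)$ and $g_k[i]=O(1/(1+i^2))$. Averaging (19) and using Lemma 3.5, we get $|z_r-\gamma(r)|\le C\varepsilon_0(1+|z_r|)$. For small $\varepsilon_0$, this implies
$$1+|\gamma(r)|\le2(1+|z_r|)\le4R.\tag{20}$$

Let $r\ge1$, $2r+1\le N$ and $z=z_{2r}$. For $r<l\le2r$,
$$f[\pm l]=\Psi(z\pm a)+O\big((1+|z|^2)e_{\pm l}+e_{\pm l}^3\big),\qquad e_n=|c[n]-z|+|c[n-1]-z| .$$
The means of $e_{\pm l}$ and $e_{\pm l}^3$ over these $l$ are $O(\varepsilon_0)$. Put $x_r=\langle a,\gamma(r)\rangle$. Since $\frac12\le\sum_{r<l\le2r}1/l\le1$, (18) and (20) give, for small $\varepsilon_0$,
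$$x_r-x_{2r}\ge\big(\tfrac18-C\varepsilon_0\big)\,\delta\,(1+|z|^2)\ge\tfrac\delta{128}(1+x_{2r}^2).$$
The last quantity is at most $1+|x_{2r}|$, by (20) and $\delta R\le\varepsilon_0$. Hence
$$\arctan x_r-\arctan x_{2r}\ge\delta/768 .$$
Summing over $r=1,2,4,\dots$ shows that at most $768\pi/\delta$ powers of two satisfy $2r+1\le N$. For large $C_0$, this contradicts $\log N\ge C_0/\delta$. $\blacksquare$

## 5 Discussion

The ideal compensator of [1] can fail to exist for the amplifier on which it was tested. By Theorem 4.1(b), no small ball in the peak norm is mapped by that system onto a neighborhood of zero, although $\mathbf S$ differs from the identity only by a cubic term. Backing off the data postpones the failure without removing it.

This is consistent with the good performance reported in [1, 2]. The floors in Theorem 3.2 are smaller than every power of $\delta$, so no expansion in $\delta$ detects them, and for independent symbols they are doubly exponentially small. Lemma 3.4 also suggests a design: iterate $w\mapsto u-\delta\mathbf\Delta\sigma w$ with $\Lambda=R$, and transmit $\sigma w$. Each stage is the structure of [1] preceded by a limiter. For small $\delta$, the limit has at most twice the optimal EVM on every input.

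The results rely on the ideal filter $\mathbf H$ and on requiring correction over the whole Nyquist band, as in [1]. We make no claim for receivers with a transition band. We have also not quantified the $o(1)$ terms in Theorem 3.2 or the constant $\varepsilon_0$ in Theorem 4.1.
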